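# Computational limits of likelihood inference for Hüsler-Reiss distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hüsler-Reiss likelihoods based on extremal increments and on the spectral density are as cheap to evaluate as a Gaussian likelihood. We determine how well they can be maximized over all parameter matrices. Suppose that the increments have bounded sample means and variances, and that their sample covariance matrix has condition number at most $\kappa$. Then an explicit rank-one correction of this matrix attains the maximal likelihood up to a factor $O(\sqrt\kappa)$ per exceedance. Unless P = NP, no polynomial-time algorithm improves this worst-case guarantee by more than a constant factor. From dimension three on, the exact maximizer has no formula in radicals. NP-hardness extends to the multivariate Pareto and censored likelihoods.

We also construct distributions in the max-domain of attraction on which the increment likelihood changes shape abruptly. In large samples with a fixed small exceedance probability $p$, it passes from a single stationary point to exponentially many local maxima at a dimension of order $p^{-2}$. Exponentially many local maxima also occur for Brown-Resnick data at a fixed high threshold, provided that the sites are sufficiently weakly dependent.

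## 1 Introduction

Multivariate extreme value theory describes the joint tail of a random vector by a max-stable distribution. The peaks-over-threshold approach estimates this distribution from the observations that are large in a suitable sense. The usual obstacle to likelihood inference is the cost of evaluating high-dimensional densities.

For the model of Hüsler and Reiss (1989), which gives the finite-dimensional distributions of Brown-Resnick processes (Kabluchko et al., 2009), this obstacle was removed by Engelke et al. (2012). They showed that, in the max-domain of attraction (MDA), the increments relative to a large component are asymptotically Gaussian, with a covariance matrix $\Sigma$ and mean $-\operatorname{diag}(\Sigma)/2$. Their increment and spectral estimators maximize the corresponding Gaussian likelihood. They solve this problem in the bivariate case, report that they know of no closed form in general, and propose numerical optimization started at the sample covariance matrix.

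Much of the later work avoids the link between mean and covariance. Ho and Dombry (2019) free the mean and obtain a full exponential family, and Lederer and Oesting (2023) use a similar relaxation for score matching. Engelke and Volgushev (2022) and Hu and Segers (2026) study moment estimators. Röttger et al. (2023) and Hentschel et al. (2025) maximize a surrogate likelihood without the mean term, and the algebraic results of Améndola et al. (2026) concern this surrogate. The link is kept in the censored likelihoods of Wadsworth and Tawn (2014) and in the Hüsler-Reiss case of the Pareto likelihoods of Kiriliouk et al. (2019).

The closest results on the shape of such likelihoods come from Gaussian covariance models with an unconstrained mean. Zwiernik et al. (2017) prove concavity on the set of matrices below twice the sample covariance. Améndola and Zwiernik (2020) study correlation models and find, for $3\times3$ matrices, four maxima that differ by sign changes. We are not aware of results on the complexity of maximizing the Hüsler-Reiss exceedance likelihood itself, or on the number of its local maxima.

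In this paper, we show that the link between mean and covariance makes maximization NP-hard. We also find the best polynomial-time approximation error up to an additive constant, and we show that no formula in radicals exists. The source of the hardness is simple. If the sample mean lies below the value that the sample variances predict, the model can reconcile the two by adding a matrix $aa^\top$ to the covariance. This essentially fixes the moduli of the $a_i$ and leaves their signs free. In high dimensions, even the small bias caused by a finite threshold can turn these sign patterns into separate local maxima.

Section 2 introduces the likelihoods. Section 3 contains the results on exact and approximate maximization, and Section 4 treats local maxima for data in the MDA. Section 5 discusses the scope of the results. All proofs are collected in the Appendix.

## 2 Hüsler-Reiss distributions and exceedance likelihoods

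### 2.1 Hüsler-Reiss distributions

The $(k+1)$-variate Hüsler-Reiss distribution $H_\Lambda$ is parametrized by a strictly conditionally negative definite matrix $\Lambda=(\lambda_{i,j}^2)_{0\le i,j\le k}$ with zero diagonal. The linear map
$$\Lambda\mapsto\Sigma=2\left(\lambda_{i,0}^2+\lambda_{j,0}^2-\lambda_{i,j}^2\right)_{1\le i,j\le k}$$
is a bijection onto the positive definite matrices, so we use $\Sigma\succ0$ as the parameter. On the Gumbel scale, the exponent measure $\mu$ has density
$$e^{-x_0}\,\phi_\Sigma\left(\Delta x+\operatorname{diag}(\Sigma)/2\right),\qquad \Delta x=(x_1-x_0,\dots,x_k-x_0),$$
where $\phi_\Sigma$ is the $N(0,\Sigma)$ density (Engelke et al., 2012). For a Brown-Resnick process with variogram $\gamma$, observed at $t_0,\dots,t_k$, we have $\lambda_{i,j}^2=\gamma(t_i-t_j)/4$.

### 2.2 Exceedance likelihoods

Let $y_1,\dots,y_N\in\mathbb R^k$ be the increments of the observations selected as extreme. Write $\bar y$ for their mean and $S=N^{-1}\sum_j(y_j-\bar y)(y_j-\bar y)^\top$. We assume throughout that $S\succ0$. Up to an additive constant, $-2/N$ times the log-likelihood is
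$$\ell(\Sigma)=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S)+m(\Sigma)^\top\Sigma^{-1}m(\Sigma),\qquad m(\Sigma)=\bar y+\operatorname{diag}(\Sigma)/2 .$$
The estimators $\hat\Lambda_{\rm MLE}$ and $\hat\Lambda_{\rm SPEC}$ of Engelke et al. (2012) both minimize $\ell$. They differ only in the selection of the observations. The variance-based estimator corresponds to $\Sigma=S$.

If we instead select the observations with at least one component above the threshold, we obtain the *Pareto criterion*
$$\ell(\Sigma)+2\log\theta(\Sigma),\qquad \theta(\Sigma)=\mu\{x:\max_ix_i>0\}\in[1,k+1].$$
The *censored criterion* is obtained from the same likelihood by integrating over the components that lie below the threshold.

We define the deviance, the residual vector and the squared Mahalanobis length of the residual by
$$D(\Sigma)=\ell(\Sigma)-\log\det S-k,\qquad r=\bar y+\operatorname{diag}(S)/2,\qquad Q=r^\top S^{-1}r=D(S).$$
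The function $D$ is non-negative and has compact sublevel sets, so its minimum is attained. If the residual is small, the minimization is well behaved in every dimension.

**Proposition 2.1.** *If $Q<1/4$, then $\ell$ has exactly one stationary point.*

## 3 Maximization of the likelihood

### 3.1 Closed forms

For $k=1$, the minimizer of $\ell$ solves a quadratic equation. This has no analog in any higher dimension, even for data covered by Proposition 2.1.

**Theorem 3.1.** *Let $k\ge2$, $S=I$ and $\bar y=(-\frac14,-\frac14,-\frac12,\dots,-\frac12)^\top$. Then $\ell$ has a unique minimizer, and $2\hat\lambda^2_{1,2}$ is a root of*
$$f(q)=2q^5+3q^4-5q^3+23q^2-40q+18 .$$
*This polynomial is irreducible over $\mathbb Q$, and its Galois group is the symmetric group on five letters. Hence the estimator cannot be obtained from the data by arithmetic operations and radicals.*

These moments belong to the rational data set $\bar y+\{-1,1\}^k$.

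### 3.2 The best approximation in polynomial time

For $b,\kappa\ge1$, let $\mathcal C(b,\kappa)$ be the class of data sets such that $|\bar y_i|\le b$ and $S_{ii}\le b$ for all $i$, and $\|S\|\,\|S^{-1}\|\le\kappa$. Here $\|\cdot\|$ is the operator norm. On this class we define
$$\hat\Sigma_\circ=S+aa^\top,\qquad a_i=2\sqrt b-\sqrt{4b-2r_i},\quad i=1,\dots,k .$$

**Theorem 3.2.** *There is an absolute constant $C$ such that, for all $k$ and all data in $\mathcal C(b,\kappa)$,*
$$\ell(\hat\Sigma_\circ)\le\min\ell+\log\kappa+Cb .$$

The variance-based estimator has no such dimension-free guarantee. For $S=I$ and $\bar y=-\mathbf 1$, we have $D(S)=k/4$, whereas $D(I+\mathbf 1\mathbf 1^\top)\le\log(k+1)$.

Our main result shows that the term $\log\kappa$ cannot be improved, and neither can its coefficient. An algorithm receives a list of rational increments and returns a rational matrix $\Sigma\succ0$. Rounding the $a_i$ to polynomially many digits turns $\hat\Sigma_\circ$ into such an algorithm.

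**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Fix a rational $\rho\in(0,1/2]$ and integers $\kappa=\kappa(k)\ge2$ that are computable in time polynomial in $k$. Unless* P = NP, *no polynomial-time algorithm achieves*
$$\ell(\Sigma)\le\min\ell+\log(\kappa\rho)-C$$
*for all large $k$ and all rational data in $\mathcal C(1,\kappa)$ with $\max_i|r_i|\le\rho$.*

Take $\rho=1/2$ and assume P ≠ NP. Then the best polynomial-time error on $\mathcal C(1,\kappa)$ is $\log\kappa+O(1)$. This holds for constant $\kappa$ as well as for $\kappa$ that grows exponentially with $k$.

**Corollary 3.4.** *Fix $\nu\in\mathbb N$. Unless* P = NP, *no polynomial-time algorithm minimizes $\ell$ up to an additive error $k^\nu$ for all rational data with $S\succ0$. The same holds for the Pareto criterion and for the censored criterion.*

**Remark 3.5.** The difficulty need not show in low-dimensional margins. For $\kappa\le\sqrt k$, the data in the proof of Theorem 3.3 satisfy $\kappa^{-1}I\preceq S\preceq I$ and $r=-\rho\mathbf 1$. Any $j$ of the $k$ increments then have $Q\le j\kappa\rho^2$. Let $\kappa$ be a large fixed multiple of $1/\rho$. The full problem is NP-hard, but Proposition 2.1 applies to all margins of dimension up to a constant times $1/\rho$.

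## 4 Local maxima

We say that $\ell$ has *$M$ separated local minima* if there are $M$ disjoint compact sets of positive definite matrices, on each of which $\ell$ attains its minimum only at interior points. This property persists under small changes of $(\bar y,S)$.

### 4.1 Exchangeable moments

For exchangeable moments with a negative residual, the condition in Proposition 2.1 is optimal up to a constant factor.

**Theorem 4.1.** *There is an absolute constant $Q_0$ with the following property. Let $k\ge18$, let $S=vI+v'\mathbf 1\mathbf 1^\top$ with $v\in[\frac12,1]$ and $v'\in[0,1]$, and let $r=-\rho\mathbf 1$ with $\rho>0$. If $Q\ge Q_0$, then $\ell$ has at least $2^{k-2}$ separated local minima.*

### 4.2 Data in the max-domain of attraction

Let $\mathbf X=(X^{(0)},\dots,X^{(k)})$ have standard exponential margins. From $n$ independent copies, we select those with $X^{(0)}>u$ and form $\ell$ from their increments. The exceedance probability is $p=e^{-u}$. We keep $k$ and $u$ fixed, and *eventually* means almost surely for all large $n$.

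Our example is built as follows. Let $X^{(0)}$ be standard exponential. Given $X^{(0)}=x\ge12$, put
$$X^{(i)}=x-\tfrac12+Z_i\,G_i\,\mathbf 1\{|G_i|\le x/2\},\qquad i=1,\dots,k.\tag{1}$$
Here the $G_i$ are standard normal, the $Z_i$ are Bernoulli with $\mathbb P(Z_i=0)=e^{-x}$, and all of them are conditionally independent.

**Theorem 4.2.** *There are absolute constants $C$ and $u_0$ such that the following holds.*

1. *Definition (1) can be completed on $\{X^{(0)}<12\}$ so that $\mathbf X$ has standard exponential margins and lies in the MDA of the Hüsler-Reiss distribution with $\Sigma=I$. Let $u\ge12$. If $k<p^{-2}/2$, then $\ell$ eventually has exactly one stationary point. If $k\ge Cp^{-2}$, then $\ell$ eventually has at least $2^{k-2}$ separated local minima.*

2. *For every $k\ge18$ and $u\ge u_0$, there is a finite $L$ with the following property. Let $\mathbf X$ have distribution $H_\Lambda$, transformed to exponential margins, with $\lambda^2_{i,j}\ge L$ for all $i\ne j$. Then $\ell$ eventually has at least $2^{k-2}$ separated local minima.*

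The second part covers every Brown-Resnick process whose variogram tends to infinity, observed at sufficiently distant sites.

**Remark 4.3.** Each local minimum that we construct splits the sites into two groups and adds a factor with opposite signs on them. In the first part of Theorem 4.2, the proof gives such a matrix an eigenvalue of order at least $kp\ge\sqrt k$. The true matrix is $I$, and the limit of $S$ is within $p$ of it in operator norm.

## 5 Discussion

The Gaussian form of the extremal increments makes the Hüsler-Reiss likelihood easy to evaluate, but its maximization over all parameter matrices is NP-hard. On data with bounded means and variances, an explicit formula already gives the best worst-case guarantee up to a constant. This supports the use of surrogate and relaxed likelihoods in high dimensions. When the original likelihood is used with extremal increments, the statistic $Q$ offers a simple sufficient check for unimodality.

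Three restrictions should be kept in mind. First, the results concern the unrestricted parameter matrix, not variogram families with a few parameters. Second, Theorems 3.2 and 3.3 measure the value of the likelihood, not statistical accuracy. Third, the hardness is a worst-case statement. For the random data of Section 4 we prove multimodality, but we do not claim that the global maximum is hard to find there.

## Appendix

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|_F$ for the Euclidean, $\ell_1$ and Frobenius norms, and $\circ$ for the entrywise product. Put $\psi(x)=\log x+1/x-1$.

For $\Sigma\succ0$, let $\Theta=S^{-1/2}\Sigma S^{-1/2}$ have orthonormal eigenvectors $e_j$ and eigenvalues $x_j$, of which $x_1$ is the largest. Put $f_j=S^{1/2}e_j$ and write $m(\Sigma)=\sum_j\beta_jf_j$. Then $S=\sum_jf_jf_j^\top$ and $\Sigma=\sum_jx_jf_jf_j^\top$. Since $r=m(\Sigma)-\operatorname{diag}(\Sigma-S)/2$, we get
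$$D(\Sigma)=\sum_jd_j,\qquad d_j=\psi(x_j)+\beta_j^2/x_j,$$
$$r=\sum_jr^{(j)},\qquad r^{(j)}=\beta_jf_j-\tfrac12(x_j-1)f_j\circ f_j .$$

If $x_1>1$, we split off the first term by setting
$$w=x_1-1,\quad a=\sqrt w\,f_1,\quad t=\beta_1/\sqrt w,\quad D'=\sum_{j\ge2}d_j,\quad r'=\sum_{j\ge2}r^{(j)} .$$
With $F(w,t)=\psi(1+w)+t^2w/(1+w)$, this gives
$$w=a^\top S^{-1}a,\qquad D(\Sigma)=F(w,t)+D',\qquad (a_i-t)^2=t^2-2r_i+2r_i' .\tag{2}$$
Conversely, suppose that $a$ and $t$ satisfy $(a_i-t)^2=t^2-2r_i$ for all $i$. Then $m(S+aa^\top)=ta$, and
$$D(S+aa^\top)=F(a^\top S^{-1}a,t).\tag{3}$$

If $\Theta$ moves in a symmetric direction $H$, then $S^{-1/2}m$ moves in the direction $\eta=S^{-1/2}\operatorname{diag}(S^{1/2}HS^{1/2})/2$. Put $z=\Theta^{-1}S^{-1/2}m$ and $s_j=1/x_j$. The first two directional derivatives of $D$ are
$$\dot D=\operatorname{tr}\{(\Theta^{-1}-\Theta^{-2})H\}-z^\top Hz+2z^\top\eta,\tag{4}$$
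$$\ddot D=\sum_{j,l}s_js_l(s_j+s_l-1)(e_j^\top He_l)^2+2(\eta-Hz)^\top\Theta^{-1}(\eta-Hz).\tag{5}$$

**Proof of Proposition 2.1.** At a stationary point, take $H=\Theta-I$ in (4), so that $\eta=\Theta z-S^{-1/2}r$. We obtain
$$0=\|I-\Theta^{-1}\|_F^2+z^\top\Theta z+|z|^2-2z^\top S^{-1/2}r\ \ge\ \|I-\Theta^{-1}\|_F^2-Q .$$
Hence $s_j>1/2$ for all $j$, and every stationary point lies in the convex set $\{0\prec\Sigma\prec2S\}$. By (5), $D$ is strictly convex on this set, as in Zwiernik et al. (2017). So there is at most one stationary point, and the minimizer is one. ∎

**Proof of Theorem 3.1.** We have $Q=1/8$, so the stationary point is unique. By (4), it solves
$$\Sigma^{-1}-\Sigma^{-2}-zz^\top+\operatorname{Diag}(z)=0,$$
where $\operatorname{Diag}(z)$ is the diagonal matrix with diagonal $z$. The solution for $k=2$, extended by an identity block, has $z_i=0$ for $i>2$ and solves this equation for general $k$. We may therefore assume $k=2$.

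By uniqueness and symmetry, the minimizer has eigenvectors $(1,1)^\top$ and $(1,-1)^\top$. Call the eigenvalues $x$ and $q$. Then $q=2\hat\lambda_{1,2}^2$, and
$$\ell=\log x+\log q+\frac1x+\frac1q+\frac{(x+q-1)^2}{8x}.$$
With $R=q^2+4q-4$, the two partial derivatives vanish if and only if
$$x^2+8x=8+(q-1)^2,\qquad xR=-q^2(q-1).$$
We multiply the first equation by $R^2$ and insert the second. This yields
$$0=q^4(q-1)^2-8q^2(q-1)R-\{8+(q-1)^2\}R^2=-8f(q).$$

Modulo 5,
$$f\equiv2(q^2-2q-1)(q^3+q^2+3q+1),$$
and neither factor has a root. If $f$ were reducible, it would thus have a quadratic factor $g\in\mathbb Z[q]$ with leading coefficient $g_2\in\{1,2\}$ and $g\equiv g_2(q^2-2q-1)$. Since $g(1)$ divides $f(1)=1$, we must have $g_2=2$ and $g(1)=1$. Since $g(0)\equiv-2$ divides $18$, we have $g(0)\in\{-2,3,18\}$. Then $g(3)=15-2g(0)\in\{19,9,-21\}$, and none of these numbers divides $f(3)=699$.

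So $f$ is irreducible. By Dedekind's theorem, its Galois group contains a permutation of cycle type $(2,3)$, whose cube is a transposition. A transitive group of prime degree that contains a transposition is the full symmetric group. In degree five this group is not solvable. ∎

The next lemma bounds the residual that a given amount of deviance can absorb.

**Lemma A.1.** *Let $b\ge1$ and $S_{ii}\le b$ for all $i$. For a non-empty set $J\subset\{1,\dots,k\}$, put $D_J=\sum_{j\in J}d_j$ and*
$$W_J=\min\Big\{e^{D_J}-1,\ D_J\max_{j\in J}(1\vee x_j)\Big\}.$$
*Then $\sum_{j\in J}r^{(j)}=g+g'$, where*
$$|g|^2+|g'|_1\le Cb\|S\|W_J ,$$
*and $g'=0$ if $x_j\le2$ for all $j\in J$. If also $|\bar y_i|\le b$ for all $i$, then*
$$|r|^2\le Cb^2\|S\|W_{\{1,\dots,k\}}.\tag{6}$$

*Proof.* All sums over $j$ are restricted to $J$. Put $g'=-\frac12\sum_{x_j>2}(x_j-1)f_j\circ f_j$, and let $g$ be the remainder. We have $|f_j|^2\le\|S\|$ and $\sum_jf_{j,i}^2\le S_{ii}\le b$. The Cauchy-Schwarz inequality, applied in each coordinate, gives
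$$\Big|\sum_{x_j\le2}(x_j-1)f_j\circ f_j\Big|^2\le b\|S\|\sum_{x_j\le2}(x_j-1)^2 .$$
Moreover, $|\sum_j\beta_jf_j|^2\le\|S\|\sum_j\beta_j^2$ and $|g'|_1\le\|S\|\sum_{x_j>2}(x_j-1)$. Therefore
$$|g|^2+|g'|_1\le2b\|S\|\sum_j\omega_j,\qquad \omega_j=\beta_j^2+\min\{|x_j-1|,(x_j-1)^2\}.$$

For $x\le2$ we have $(x-1)^2\le8\psi(x)$, and for $x>2$ we have $\psi(x)>\psi(2)>0$. Hence $\omega_j\le C(1\vee x_j)d_j$.

Next, $x\le e^{1+\psi(x)}$ for all $x>0$. It follows that
$$\beta_j^2\le e^{1+\psi(x_j)}\{d_j-\psi(x_j)\}\le e\,(e^{d_j}-1),$$
and that $x_j\le C(e^{d_j}-1)$ if $x_j>2$. Hence also $\omega_j\le C(e^{d_j}-1)$. Since $\sum_j(e^{d_j}-1)\le e^{D_J}-1$, the first claim follows.

For (6), take $J=\{1,\dots,k\}$ and use $|r_i|\le3b/2$ in
$$|r|^2=r^\top g+r^\top g'\le\tfrac12|r|^2+\tfrac12|g|^2+\tfrac32b|g'|_1 .\qquad∎$$

**Proof of Theorem 3.2.** Put $t=2\sqrt b$. The vector $a$ in $\hat\Sigma_\circ$ satisfies $(a_i-t)^2=t^2-2r_i$ and $|a_i|\le2|r_i|/t\le|r_i|$. We apply (6) at a minimizer of $D$ and get
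$$a^\top S^{-1}a\le\|S^{-1}\|\,|r|^2\le Cb^2\kappa\,(e^{\min D}-1).$$
By (3),
$$D(\hat\Sigma_\circ)\le\log(1+a^\top S^{-1}a)+4b\le\min D+\log\kappa+Cb .\qquad∎$$

The hardness proof starts from the following consequence of the PCP theorem (Feige, 1998, Proposition 2.1.2). Consider formulas in conjunctive normal form in which every clause has three distinct variables and every variable occurs in five clauses. For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from *far* formulas, in which every assignment violates at least a fraction $\gamma_0$ of the clauses.

We first pass to a problem about sign vectors. Gap problems of this kind appear in Charikar et al. (2011). The encoding of a sign vector $\sigma$ by the matrix $\sigma\sigma^\top$ with fixed diagonal is familiar from Goemans and Williamson (1995). Here we must also control the shift $t$ in (2), which comes from the mean term.

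**Lemma A.2.** *There are a constant $c_0>0$ and a polynomial-time map from these formulas to rational matrices $B$ with $\|B\|\le1$. The number $k$ of columns is proportional to the number of clauses, and the following holds.*

1. *If the formula is satisfiable, then $B\sigma=0$ for some $\sigma\in\{-1,1\}^k$.*
2. *If it is far, then $|B(t\mathbf 1+\tau\sigma)|\ge c_0\sqrt k\,(\tau-|t|)$ for all $\sigma\in\{-1,1\}^k$ and all real $t,\tau$ with $\tau>|t|$.*

*Proof.* Suppose that there are $M$ clauses. We encode truth values by $\pm1$ and negation by a change of sign. For clause $j$, let $L_j$ be the sum of its three literals, and introduce new variables $\alpha_j,\alpha_j',g_j$. Let $\bar g$ be the average of the $g_j$. Consider the linear forms
$$L_j+\alpha_j+\alpha_j'-g_j,\qquad g_j-\bar g,\qquad j=1,\dots,M,$$
in $k'=18M/5$ variables. The first block has absolute row sums $6$ and absolute column sums at most $5$, and the second is an orthogonal projection. The coefficient matrix thus has norm at most $\sqrt{31}$. Let $B_0$ be this matrix divided by $6$.

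A satisfying assignment has $L_j\in\{-1,1,3\}$. With $g_j=1$ and suitable signs $\alpha_j,\alpha_j'$, all forms then vanish.

Now let the formula be far, and take any sign vector $\sigma$. After a global change of sign, a fraction $\pi\le1/2$ of the $g_j$ equals $-1$. The squares of the forms in the second block sum to $4\pi(1-\pi)M\ge2\pi M$. At least $(\gamma_0-\pi)M$ violated clauses have $g_j=1$, and each contributes at least $4$ to the first block. Hence $|B_0\sigma|^2\ge\gamma_0M/18=c_1k'$ for a constant $c_1>0$.

Put $k=2k'$ and
$$B(\xi,\xi')=\tfrac12\big(B_0(\xi-\xi'),\ \xi+\xi'\big),\qquad \xi,\xi'\in\mathbb R^{k'} .$$
Then $\|B\|\le1$, and the first claim holds with $(\sigma,-\sigma)$.

For the second, let $\xi=t\mathbf 1+\tau\sigma$ and $\xi'=t\mathbf 1+\tau\sigma'$, and let $\sigma,\sigma'$ agree in $h$ coordinates. If $h\ge c_1k'/4$, we use $|\xi+\xi'|/2\ge\sqrt h\,(\tau-|t|)$. Otherwise
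$$|B_0(\xi-\xi')|/2\ge\tau\big(|B_0\sigma|-\sqrt h\big)\ge\tau\sqrt{c_1k'}/2 .\qquad∎$$

**Proof of Theorem 3.3.** *The data.* Take $B$ from Lemma A.2. Put $K=\max(\kappa,\sqrt k)$ and $\varepsilon=k/K^2\le1$, and set
$$S=\varepsilon\{I+(\kappa-1)B^\top B\}^{-1},\qquad \bar y=-\rho\mathbf 1-\operatorname{diag}(S)/2 .$$
Then $\|S\|\le\varepsilon$ and $r=-\rho\mathbf 1$, and the conditions of $\mathcal C(1,\kappa)$ hold.

These moments belong to a rational data set of polynomial size. Indeed, binary expansion writes each pivot in the rational $LDL^\top$ decomposition of $S$ as a sum of polynomially many rational squares. So we can compute rational vectors $\zeta_1,\dots,\zeta_T$ with $S=\sum_j\zeta_j\zeta_j^\top$. We take the $2T$ increments $\bar y\pm T\zeta_j$ and add copies of $\bar y$ until $N=2T^2$.

Formulas of bounded size can be decided directly. We may therefore assume that $k$, and hence $K$, is large in terms of $\rho$.

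*Satisfiable formulas.* Let $B\sigma=0$. By (3) with $a=\sqrt{2\rho}\,\sigma$ and $t=0$,
$$\min D\le\log(1+2\rho k/\varepsilon)\le\log(3\rho k/\varepsilon).\tag{7}$$

*Far formulas.* We claim that, for an absolute constant $C_1$ and every $\Sigma\succ0$,
$$D(\Sigma)\ge\log(\kappa\rho^2k/\varepsilon)-C_1 .\tag{8}$$
Put $L=\log(\kappa k/\varepsilon)=\log(\kappa K^2)\le3\log K$. We may assume $D(\Sigma)\le L$, since otherwise (8) is clear.

By (6), $k\rho^2\le C\varepsilon L(1\vee x_1)$. For large $K$ this forces
$$x_1\ge c\rho^2K^2/L>2 .$$
Thus (2) applies with $w>1$. It gives $t^2\le2L$ and
$$e^{D'}\le e^{L+1}/x_1\le C\kappa L/\rho^2 .$$

Put $\delta=L/(\rho^2K)$, which is at most $1$ for large $K$. Since $\varepsilon\kappa\le k/K$, we have $\|S\|e^{D'}\le Ck\delta$. Lemma A.1 with $J=\{2,\dots,k\}$ yields
$$|r'|_1\le\sqrt k\,|g|+|g'|_1\le Ck\sqrt\delta .$$

Let $\tau=\sqrt{t^2+2\rho}$, and choose signs $\sigma_i$ with $\sigma_i(a_i-t)\ge0$. By (2),
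$$|a-t\mathbf 1-\tau\sigma|^2\le\sum_i\big|(a_i-t)^2-\tau^2\big|=2|r'|_1\le Ck\sqrt\delta .$$
Since $\tau-|t|\ge\rho/\tau$, Lemma A.2 gives
$$|Ba|\ge\sqrt k\,\big(c_0\rho/\tau-C\delta^{1/4}\big)\ge c_0\sqrt k\,\rho/(2\tau).$$
The last step holds for large $K$, because $\tau^2\le6\log K+1$ and $\delta\le3\log K/(\rho^2K)$. Consequently,
$$w=a^\top S^{-1}a\ge\frac{\kappa-1}{\varepsilon}|Ba|^2\ge\frac{c\,\kappa\rho^2k}{\varepsilon(1+t^2)} .$$
Finally, $D(\Sigma)\ge F(w,t)\ge\log w-1+t^2/2$, and $t^2/2-\log(1+t^2)$ is bounded below. This proves (8).

*Conclusion.* The bounds (7) and (8) differ by $\log(\kappa\rho)-C_1-\log3$. The deviance of a rational matrix can be evaluated up to an error $1$ in polynomial time. An algorithm with error at most $\log(\kappa\rho)-C_1-4$ would therefore distinguish satisfiable formulas from far ones. ∎

**Proof of Corollary 3.4.** Given the increments, choose the reference component of each observation so large that all its components exceed the threshold. The censored and Pareto criteria then coincide. They differ from $\ell$ by a function with values in $[0,2\log(k+1)]$. An error $k^\nu$ for any of the three criteria thus gives an error at most $k^\nu+2\log(k+1)$ for $\ell$. Now apply Theorem 3.3 with $\rho=1/2$ and $\kappa=2^{k^{\nu+1}}$. ∎

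**Proof of Theorem 4.1.** Put $\delta=Q^{-1/2}=(\|S\|/k)^{1/2}/\rho$. We assume throughout that $\delta$ is below a sufficiently small absolute constant.

Fix $\sigma\in\{-1,1\}^k$ such that both sign classes have at least $k/3$ elements. By Chebyshev's inequality, there are at least $2^{k-1}(1-9/k)\ge2^{k-2}$ pairs $\pm\sigma$ of this kind.

Call a symmetric matrix *invariant* if it is unchanged by all permutations of the coordinates within the two classes. Call it *transversal* if it is orthogonal to all invariant matrices. Let $E$ be the plane of vectors that are constant on each class. An invariant matrix preserves $E$ and acts as a scalar on each of the two parts of $E^\perp$ supported on one class. Both parts have dimension at least $k/3-1$. The matrix $S$ is invariant and equals $vI$ on $E^\perp$.

*Step 1: minimization over invariant matrices.* Let $\Omega_0$ be the set of invariant $\Sigma\succ0$ with $x_1\ge3$ and $D'\le1/100$. On $\Omega_0$ we have $s_j\in[3/4,5/4]$ for $j\ge2$. Hence $x_1$ is simple, $\Omega_0$ is closed in the positive definite cone, and $a,r'\in E$. Lemma A.1 gives $|r'|^2\le C\|S\|$, and so
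$$|r_i'|\le\sqrt{3/k}\,|r'|\le C\delta\rho\le\rho/2 .$$
By (2),
$$t^2+\rho\le(a_i-t)^2\le t^2+3\rho .\tag{9}$$

Let $\Omega$ be the subset of $\Omega_0$ on which the sign vector of $a-t\mathbf 1$ is $\pm\sigma$. We choose the sign of $e_1$ so that it equals $\sigma$. By (9), $\Omega$ is open and closed in $\Omega_0$.

On $\Omega$, the two values of $a$ differ by at least $2\sqrt{t^2+\rho}$. The number $w$ is at least the squared length of the projection of $a$ onto $\mathbf 1^\perp$, and it is at most $2|a|^2$. Hence
$$ck(t^2+\rho)\le w\le Ck(t^2+\rho).\tag{10}$$
In particular $w\ge ck\rho\ge c/\delta$, so $x_1>3$ on $\Omega$.

For any real $t$, put $a^*=t\mathbf 1+\sqrt{t^2+2\rho}\,\sigma$ and $w^*=a^{*\top}S^{-1}a^*$. The bounds (10) also hold for $w^*$. By (3), the matrix $S+a^*a^{*\top}$ has $D'=0$ and belongs to $\Omega$. So $\Omega$ is non-empty, and the minimizers of $D$ on $\Omega$ form a non-empty compact set $\mathcal K_\sigma$.

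Take $\Sigma\in\mathcal K_\sigma$, and form $a^*$ with its value of $t$. By (2), $|a_i-a_i^*|\le C\delta\sqrt\rho$. Therefore
$$|\sqrt{w^*}-\sqrt w|\le C\delta\sqrt{k\rho}\le C\delta\sqrt w .$$
Between $w$ and $w^*$, we have $0\le w\,\partial_wF\le1+t^2/w\le C$ by (10). Minimality now gives
$$D'\le F(w^*,t)-F(w,t)\le C\delta<1/100 .$$
Thus $\mathcal K_\sigma$ lies in the interior of $\Omega$, relative to the invariant matrices.

*Step 2: transversal directions.* Fix $\Sigma\in\mathcal K_\sigma$, and number the eigenvectors so that $e_1,e_2$ span $E$. Let $H\ne0$ be transversal, which is equivalent to $S^{1/2}HS^{1/2}$ being transversal. Then $HE\subset E^\perp$, so that
$$H=\sum_{j=1}^2(e_jh_j^\top+h_je_j^\top)+H_0,\qquad h_1,h_2\in E^\perp,\quad H_0E=\{0\}.$$
Put $R^2=|h_2|^2+\|H_0\|_F^2$.

The terms with $j,l\ge2$ in the sum in (5) contribute at least $cR^2$. The other non-zero terms pair $e_1$ with some $e_l\in E^\perp$. Such an eigenvalue has multiplicity at least $k/3-1$, so the bound on $D'$ gives $|s_l-1|\le C/\sqrt k$. Also $s_1\le C/(k\rho)$ by (10). These terms therefore contribute at least
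$$-C|h_1|^2/(k^{3/2}\rho)\ge-C\delta|h_1|^2/k .$$

The diagonal of a transversal matrix lies in $E^\perp$, and $z\in E$. Hence $\xi=\eta-Hz$ lies in $E^\perp$ and equals
$$\xi=\sum_{j=1}^2\Big(f_j-\frac{\beta_j}{x_j}\mathbf 1\Big)\circ h_j+\frac{\sqrt v}2\operatorname{diag}(H_0).$$
For $j=2$, the entries of the bracket are bounded, since $f_{2,i}^2\le S_{ii}\le2$ and $d_2\le1/100$. For $j=1$, they equal $\{a_i-tw/(1+w)\}/\sqrt w$. By (9) and (10), these have modulus at least $c/\sqrt k$. It follows that
$$|h_1|^2/k\le C(|\xi|^2+R^2).$$
In particular $|\xi|^2+R^2>0$. Since $\Theta^{-1}\succeq\frac34I$ on $E^\perp$, (5) yields
$$\ddot D\ge(c-C\delta)(|\xi|^2+R^2)>0 .$$

*Step 3: conclusion.* By symmetry, the gradient of $D$ at an invariant matrix is invariant. It therefore vanishes in transversal directions. By Step 2 and compactness, every small non-zero transversal perturbation of an invariant matrix near $\mathcal K_\sigma$ strictly increases $D$. Together with Step 1, this shows that, on any sufficiently small compact neighborhood of $\mathcal K_\sigma$, the minimum of $D$ is attained exactly on $\mathcal K_\sigma$. The sets $\mathcal K_\sigma$ of different pairs $\pm\sigma$ are disjoint, so the neighborhoods can be chosen disjoint. ∎

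**Proof of Theorem 4.2.** *Part 1: margins.* For $x\ge12$, the variable $X^{(i)}$ in (1) is positive. The last term in (1) vanishes with probability at most $e^{-x}+2e^{-x^2/8}\le1.1e^{-x}$. Let $\phi$ be the standard normal density, and note that
$$e^{-x}\phi(y-x+\tfrac12)=e^{-y}\phi(y-x-\tfrac12).$$
With $V\sim N(\frac12,1)$, the measure $\mathbb P(X^{(i)}\in dy,\,X^{(0)}\ge12)$ thus has a density that is bounded, for $y>0$, by
$$e^{-y}\,\mathbb E(1-e^{V-y})_++1.1e^{-2y-1}\le e^{-y}-\tfrac12e^{-2y}+1.1e^{-2y-1}\le e^{-y}.$$
The difference between $e^{-y}$ and this density is non-negative and has mass $\mathbb P(X^{(0)}<12)$. On $\{X^{(0)}<12\}$, we draw the $X^{(i)}$ independently from the normalized difference. All margins are then standard exponential.

*Part 1: domain of attraction.* By (1), the conditional law of the increments given $X^{(0)}=x$ tends to $N(-\frac12\mathbf 1,I)$ in total variation as $x\to\infty$. Let $\mu$ be the exponent measure for $\Sigma=I$. For every $T$, it follows that $n\mathbb P(\mathbf X-\log n\in\cdot)\to\mu$ on $\{x_0>-T\}$. Since the margins are exponential,
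$$n\mathbb P\big(X^{(i)}>\log n+y,\ X^{(0)}\le\log n-T\big)\to e^{-y}-\mu\{x_i>y,\ x_0>-T\}.$$
The right-hand side vanishes as $T\to\infty$. Hence $\mathbf X$ lies in the stated MDA.

*Part 1: moments.* Given $X^{(0)}=x\ge12$, the increments are independent with mean $-1/2$. Their variance is $(1-e^{-x})\,\mathbb E(G_1^2;|G_1|\le x/2)$, which lies in $[1-2e^{-x},1-e^{-x}]$. Also $\mathbb E(e^{-X^{(0)}}\mid X^{(0)}>u)=p/2$. Therefore $(\bar y,S)$ converges almost surely to $(-\frac12\mathbf 1,vI)$, where $p/2\le1-v\le p$. For this limit, $r=-\frac12(1-v)\mathbf 1$ and
$$kp^2/16\le Q\le kp^2/2 .$$
The two claims follow from Proposition 2.1 and Theorem 4.1. Indeed, both $Q<1/4$ and the existence of separated local minima persist under small changes of $(\bar y,S)$.

*Part 2.* As $\min_{i\ne j}\lambda_{i,j}^2\to\infty$, the exponent measure of every joint exceedance set of two components tends to zero. By the Bonferroni inequalities, $\mathbf X$ converges in distribution to a vector of independent standard exponential variables. The margins are fixed, so uniform integrability gives convergence of the first two moments conditional on $X^{(0)}>u$.

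In the limit, the increments have mean $-u\mathbf 1$ and covariance matrix $I+\mathbf 1\mathbf 1^\top$. Thus $r=-(u-1)\mathbf 1$ and $Q=k(u-1)^2/(k+1)$. Theorem 4.1 applies for $u\ge u_0=1+\sqrt{2Q_0}$, and its conclusion holds on an open neighborhood of these moments. For $L$ large, the conditional moments of the increments of $\mathbf X$ lie in this neighborhood. By the law of large numbers, the sample moments eventually do so too. ∎
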